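# Static Priority Prices Are Within a Constant Factor of Centralized Control in the Markovian MEC System

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-access edge computing (MEC), each user either runs a job on its own device or offloads it to a shared server at the access point (AP). Static priority prices regulate this choice with little signalling, whereas a centralized controller can react to every queue at every instant. We bound the loss from giving up this control. The model has Poisson arrivals, exponential service times with a common mean at the edge, and bounded i.i.d. offloading costs. Users take prices as given, and the AP knows their delay weights. We give a price rule that depends only on the mean load and mean backlog of each priority level, and we let each user respond using only its own queue and channel. An equilibrium exists, and its total cost is at most 29 times that of the best centralized dynamic policy. This holds for any number of users, classes and edge cores, at every load below capacity. Under stated scaling conditions, the same rule is asymptotically optimal for many users and in heavy traffic. For atomless offloading costs, a damped price update based on steady-state measurements attains the factor 29 on average, given a stable start and a small enough step. In contrast, offloading that ignores the local queues can lose a factor approaching $N+1$ with $N$ users.

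**Index Terms.** Multi-access edge computing, priority pricing, decentralized control, queueing networks, approximation guarantee.

## I. Introduction

An edge server lets a mobile device save energy and shorten its backlog, but every offloaded job can delay the jobs of other devices. One remedy is to collect all queue lengths and channel states at the AP and decide centrally. This requires constant signalling, and the resulting Markov decision problem grows exponentially with the number of users. Another remedy is to post prices that rarely change and let the users decide.

Li, Siew, Quek and Chen [1] take the second route, in part to avoid the exchange of queue states. They derive socially optimal prices for two priority classes and show how the AP can learn them. Their optimum, however, is taken over policies that look at no queue. It therefore leaves open how much is lost by using prices in place of centralized control. We show that, with suitable prices, the loss is at most a universal constant factor.

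### A. Related works and main contributions of this paper

Queue pricing goes back to Naor [2] for observable queues and to Edelson and Hildebrand [3] for unobservable ones. Mendelson and Whang [4] found optimal priority prices for Poisson traffic. Static and dynamic prices for one facility are compared asymptotically in [5], [6]. Bergquist and Elmachtoub [7] prove non-asymptotic guarantees for a single queue, using a fixed price together with an admission cutoff that observes that queue. In these works, a job that stays away does not enter a queue of its own.

With local queues, the closest works are [8], [9]. They study threshold offloading and its equilibria in large systems, where the edge is represented by a cost that depends on its utilization. Dedicated servers helped by a flexible server are studied under centralized control in heavy traffic [10] and in a many-server limit [11]. We know of no earlier guarantee for this network that compares static prices with the full dynamic optimum uniformly in its size and load.

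There are two obstacles. First, users who watch their own queues offload in bursts, so the M/M/1 formulas underestimate the edge delay. Second, a centralized controller can keep the edge almost fully used with a short queue, so these formulas give no lower bound on its cost. We show that the bursts produced by price-responsive users can be charged to costs that no controller can avoid.

Our contributions, within the model of Section II, are as follows.

1. *A universal guarantee.* We give a price rule that reduces to that of [1] for Poisson traffic and one core. Every equilibrium costs at most 29 times the centralized optimum (Theorems 1 and 2).
2. *Asymptotic optimality.* With bounded parameters and a fixed fraction of spare capacity, the loss per user is $O(N^{-1/2})$. In heavy traffic with no critically loaded device, the relative loss vanishes (Theorem 3).
3. *Learning from congestion.* For atomless offloading costs, a stable start and a small enough step, a damped update attains the factor 29 on average, whether or not it converges (Theorem 4).
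4. *Limits.* No constant guarantee holds if users ignore their queues, or if queue-aware users face the M/M/1 prices. No static prices guarantee a factor below $\sqrt2$ (Proposition 1).

We use several established tools: monotone admission control [12], Lagrangian decoupling [13], the drift method [14], and Harris's correlation inequality [15]. Damped updates of priority prices were proposed in [16]. Passing from one inequality to both equilibria and time averages is in the spirit of [17].

## II. Communication and Edge Computing System Model

### A. Job generation and radio access model

There are $N$ users. Jobs arrive at user $k$ as a Poisson process of rate $\lambda_k>0$, and $\Lambda=\sum_k\lambda_k$. Each job sees an offloading cost $b$, drawn i.i.d. from an arbitrary user-specific law on $[0,\bar b_k]$. This cost accounts for the transmission energy and airtime on the current channel, and it is observed before the job is routed. An offloaded job joins the edge queue at once. All arrival processes, offloading costs and service times are independent.

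The radio model differs from [1] in that the transmission cost follows the current channel rather than a preset rate.

### B. Computation model

*1) Local computing.* Device $k$ is an exponential server of rate $\mu_k>0$. Each job completed there has energy cost $a_k\ge0$. Each job of user $k$ also costs $c_k>0$ per unit time, at the device or at the edge.

Let $Q_k$ be the mean number of jobs at the device, $u_k$ its throughput, and $x_k$ the offloading rate. The *local cost* of user $k$ is
$$A_k=c_kQ_k+a_ku_k+(\text{offloading cost per unit time}).\tag{1}$$

*2) Edge computing.* The edge has $m\ge1$ exponential cores, each of rate $\mu_B/m$. A job uses at most one core.

Let $c^{(1)}>\dots>c^{(K)}$ be the distinct delay weights and $c^{(K+1)}=0$. Put
$$\delta_j=c^{(j)}-c^{(j+1)},\qquad \mathcal N_j=\{k:c_k\ge c^{(j)}\},$$
so that $c_k=\sum_{j:k\in\mathcal N_j}\delta_j$. Let $L_j$ be the mean number of edge jobs that belong to $\mathcal N_j$. The load, spare capacity and mean number of waiting jobs at level $j$ are
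$$\rho_j=\frac1{\mu_B}\sum_{k\in\mathcal N_j}x_k,\qquad \Psi_j=\mu_B(1-\rho_j),\qquad W_j=L_j-m\rho_j.\tag{2}$$
The total cost is
$$C=\sum_kA_k+\sum_j\delta_jL_j.\tag{3}$$
Throughout, the load is below capacity:
$$\sigma\triangleq\mu_B-\sum_k(\lambda_k-\mu_k)^+>0.\tag{4}$$

## III. Economics Model and Problem Formulations

**Social Problem.** A centralized policy knows all parameters and observes the whole history, but not future arrivals or unfinished service requirements. It routes each arriving job and may preempt or idle any server. It may also move a job from device $k$ to the edge at any later time, at cost $\bar b_k$. Without fading, late offloading thus carries no surcharge. Let $\mathrm{OPT}$ be the infimum, over such policies, of the upper limit of the expected time-average cost from an empty start.

Stars denote the averages of an arbitrary centralized policy of finite cost. To define them, choose times $t_i\to\infty$ at which the expected number of jobs stays bounded. Then pass to a subsequence on which all the expected time averages used below converge. The resulting cost $C^*$ is at most the upper limit, so it suffices to compare with $C^*$. Flow balance and the service rates give
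$$u_k^*+x_k^*=\lambda_k,\qquad Q_k^*\ge u_k^*/\mu_k,\qquad \rho_j^*\le1,\qquad L_j^*\ge m\rho_j^*.\tag{5}$$

**Regulated Selfish Problem.** The AP gives preemptive priority to larger delay weights and posts a constant *full price* $\pi_k$ per offloaded job. User $k$ minimizes $A_k+\pi_kx_k$.

As in [1], the full price is the service fee plus the cost of the announced edge delay. The AP can implement it exactly by charging $\pi_k$ and refunding $c_k$ per unit of time spent at the edge. A user's cost then depends neither on the other users nor on the edge state. The net fee may be negative.

Users take the prices as given. Unlike [1], we assume that the AP knows each user's class.

## IV. A Near-Optimal Offloading Mechanism with Static Priority Prices

### A. Prices based on the measured backlog

We first solve the user's problem. Drop the index $k$, fix $\pi\ge0$, and let $G(z)=\lambda\,\mathbb E\min\{a+z,b+\pi\}$.

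**Lemma 1.** *There are a unique number $J$ and a unique sequence $\Delta_n\to\infty$ with $\Delta_{-1}=0$ such that*
$$J=cn+G(\Delta_n)-\mu\Delta_{n-1},\qquad n\ge0.\tag{6}$$
*They are continuous in $\pi$, and $\Delta_n-\Delta_{n-1}\ge c/\mu$.*

*With $n$ jobs at the device, let the user keep a new job if $a+\Delta_n<b+\pi$, offload it if $a+\Delta_n>b+\pi$, and break ties with a probability depending on $n$. Then, for every centralized policy of finite cost,*
$$A+\pi x=J\le A^*+\pi x^*.\tag{7}$$
*The inequality also holds against any other rule for this device with finite local cost.*

*Proof:* See Appendix A. ∎

We call these rules *best responses*. They use only the local queue and the current channel.

When $\Psi_K>0$, the AP forms from its own averages the quantities
$$\hat y_j=\frac m{\mu_B}+\frac{W_j+2\rho_j}{\Psi_j},\qquad \hat\pi_k=\sum_{j:k\in\mathcal N_j}\delta_j\hat y_j.\tag{8}$$
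Users in the same class get the same $\hat\pi_k$. For one core and Poisson offloading, $W_j=\rho_j^2/(1-\rho_j)$, and so $\hat y_j=\mu_B/\Psi_j^2$. With two classes, (8) then gives exactly the full prices of [1]. For bursty traffic it gives different prices.

An *equilibrium* consists of prices and best responses with $\Psi_K>0$ and $\pi_k=\hat\pi_k$ for all $k$. Our central inequality holds both in and out of equilibrium.

**Theorem 1.** *Let the users play best responses to arbitrary prices $\pi_k>0$, and suppose that $\Psi_K>0$. Then every centralized policy of finite cost satisfies*
$$C\le29\,C^*+\sum_k(\hat\pi_k-\pi_k)\Big(x_k-x_k^*+\frac{10A_k^*}{\pi_k}\Big).\tag{9}$$

*Proof:* See Appendix B. ∎

**Theorem 2.** *Every system of Section II has an equilibrium, and every equilibrium satisfies*
$$C\le29\,\mathrm{OPT}.$$

*Proof:* The bound follows from (9). For existence, see Appendix C. ∎

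In two standard regimes the same prices do much better. Define
$$\theta=\min\{1,\sigma/\Lambda\},\qquad \kappa=\max_k\max\{c_k,\ \lambda_k(a_k+\bar b_k+c_km/\mu_B)\}.$$

**Theorem 3.** *(a) Every equilibrium satisfies $C\le\mathrm{OPT}+21\kappa\sqrt N/\theta$.*

*(b) Fix $m$ and the users. Suppose that $\lambda_k\ne\mu_k$ for all $k$ and that $\mathcal S=\{k:\lambda_k>\mu_k\}$ is nonempty. Put $\Lambda_{\mathcal S}=\sum_{k\in\mathcal S}\lambda_k$ and $c_{\mathcal S}=\min_{k\in\mathcal S}c_k$. As $\mu_B$ decreases so that $\sigma\downarrow0$, every equilibrium satisfies*
$$\frac{c_{\mathcal S}\Lambda_{\mathcal S}}\sigma\le\mathrm{OPT}\le C\le\frac{c_{\mathcal S}\Lambda_{\mathcal S}}\sigma+O\Big(\log\frac1\sigma\Big).$$

*Proof:* See Appendix D. ∎

In [1], welfare is a constant minus the total cost. The additive bounds of Theorem 3 apply equally to such a welfare measure. The factor 29 concerns cost.

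### B. Learning-based pricing which attains the same guarantee

Rule (8) needs no arrival rates, device speeds, energy costs or channel laws. As in [1], we assume that each pricing slot is long enough for the AP to measure the steady-state averages. Let $C^t$ be the steady-state cost under the prices of slot $t$.

> **Algorithm 1: Damped backlog pricing**
>
> **Initialize:** choose $\epsilon\in(0,1]$ and values $y_j^1\ge m/\mu_B$ at which $\Psi_K>0$.
>
> **For** $t=1,2,\dots$:
> 1. Post $\pi_k^t=\sum_{j:k\in\mathcal N_j}\delta_jy_j^t$. The users play best responses.
> 2. Measure $\rho_j$ and $W_j$, and compute $\hat y_j^t$ from (8).
> 3. Set $y_j^{t+1}=y_j^t+\epsilon_t(\hat y_j^t-y_j^t)$, where $\epsilon_t=\epsilon/\sqrt t$.

Any sufficiently high initial prices give $\Psi_K>0$ (see Appendix C).

**Theorem 4.** *Suppose that the offloading cost laws are atomless. There is $\epsilon_0>0$, depending on the system and the initial prices, such that for $\epsilon\le\epsilon_0$ Algorithm 1 keeps $\Psi_K>0$ in every slot and*
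$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^TC^t\le29\,\mathrm{OPT}.$$

*Proof:* See Appendix E. ∎

The proof does not need the prices to converge. The last factor in (9) is the gradient of a function of the prices, so the error term telescopes along the iteration.

## V. Analytical Examples

Three examples, each with one core and one class, show what cannot be relaxed. Call a policy *queue-blind* if it offloads jobs independently, with a probability that depends only on the user and the channel. This is the type of policy optimized in [1].

**Proposition 1.**

*(a) For every $N$, there are systems in which the best queue-blind policy costs $N+1-o(1)$ times as much as any equilibrium of (8).*

*(b) If $\hat y_1$ is replaced by the M/M/1 expression $\mu_B/\Psi_1^2$, the ratio of the equilibrium cost to $\mathrm{OPT}$ is unbounded, even for $N=1$.*

*(c) There are systems in which best responses to any static price cost at least $(\sqrt2-o(1))\,\mathrm{OPT}$.*

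*Proof:* See Appendix F. ∎

Part (c) adapts the classical comparison between the models of [2] and [3].

## VI. Conclusion

In the Markovian MEC system, static priority prices and local decisions achieve a cost within a universal factor of centralized dynamic control. Users should watch their own queues, and the AP should price the backlog that it actually measures. No queue state needs to be exchanged.

The best factor achievable by static prices lies between $\sqrt2$ and 29, and we have not determined it. Private delay weights, price-anticipating users, unequal job sizes at the edge and time-correlated channels are not covered.

## Appendix A: Proof of Lemma 1

The function $G$ is concave, nondecreasing and eventually constant. For a given $J$, any solution of (6) that tends to infinity must satisfy
$$\mu\Delta_{n-1}=cn+G(\infty)-J$$
for large $n$. Conversely, this formula and backward recursion define such a solution for all $n\ge-1$, continuously in $(J,\pi)$.

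By backward induction, $\Delta_{-1}+J/\mu$ is nonincreasing in $J$. Hence exactly one $J$ gives $\Delta_{-1}=0$, and it is continuous in $\pi$.

Put $\gamma_n=\Delta_n-\Delta_{n-1}$. Subtracting consecutive equations gives
$$\mu\gamma_n=c+G(\Delta_{n+1})-G(\Delta_n).\tag{10}$$
Backward induction now yields $\gamma_n\ge c/\mu$.

Let $\nu_n$ be the rate at which a best response keeps jobs in state $n$. Its possible values are exactly the supergradients of $G$ at $\Delta_n$. Thus $\nu_n$ is nonincreasing and eventually zero. The stationary law of the local queue has finite support and satisfies
$$\nu_nP_n=\mu P_{n+1}.\tag{11}$$
Average (6) with weights $P_n$. The terms in $\Delta$ cancel by (11), which leaves $J=A+\pi x$.

For the lower bound, let $h(n)=\sum_{i=0}^{n-1}\min\{a+\Delta_i,\bar b+\pi\}$. Under any policy, consider the accumulated local cost and payments, plus $h$ of the local queue length. In state $n$, this quantity changes as follows.

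- Holding contributes $cn$ per unit time.
- Arrivals contribute at least $G(\Delta_n)$ per unit time in expectation.
- A local completion contributes at least $-\Delta_{n-1}$, and completions have intensity at most $\mu$.
- A late transfer contributes at least zero.

Since $\Delta_{n-1}\ge0$, (6) shows that its expectation at time $t$ is at least $Jt$. The increments of $h$ are bounded, so dividing by $t_i$ and taking the limit gives (7). ∎

## Appendix B: Proof of Theorem 1

Write $\bar P_n=\sum_{i\ge n}P_i$. We need three lemmas. The first shows that a user with a cheap device offloads little more than it must.

**Lemma 2.** *If $a+c/\mu\le\pi/5$, every best response satisfies*
$$e\triangleq x-(\lambda-\mu)^+\le\frac{5A}{2\pi}.$$

*Proof:* By (10) and the supergradient property, $\mu\gamma_n\le c+\nu_n\gamma_{n+1}$. Multiply by $P_n$, use (11), and sum over $n\ge i$. This gives
$$\mu P_i\gamma_i\le c\bar P_i.\tag{12}$$

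Let $n_0$ be the first state with $\nu_{n_0}<\lambda$. Some jobs are offloaded in this state, so $a+\Delta_{n_0}\ge\pi$. Hence $\Delta_{n_0}-c/\mu\ge4\pi/5$.

We claim that $e\le\mu P_i$ for $i\le n_0$. On this range, $P_i=P_0(\lambda/\mu)^i$. If $\lambda\ge\mu$, then $e=\mu P_0\le\mu P_i$. If $\lambda<\mu$, then
$$e=x=\lambda\bar P_{n_0}-\mu\bar P_{n_0+1}\le\mu P_{n_0}\le\mu P_i.$$

Using the claim, (12) and $\gamma_0\ge c/\mu$, we obtain
$$\frac{4\pi}5e\le e\Big(\gamma_0-\frac c\mu\Big)+e\sum_{i=1}^{n_0}\gamma_i\le c\bar P_1+c\sum_{i\ge1}\bar P_i\le2cQ\le2A.\qquad∎$$

The second lemma bounds the effect of bursts on the edge.

**Lemma 3.** *Suppose that each user's rates $\nu_n$ are nonincreasing and eventually zero. There are numbers $v_k$ with*
$$v_k\le\lambda_k,\qquad\text{and}\qquad v_k\le x_k+\frac{\mu_kx_k}{\mu_k-\lambda_k+x_k}\ \text{ if }\lambda_k<\mu_k,\tag{13}$$
*such that, whenever $\Psi_j>0$, level $j$ is stable and*
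$$W_j+\rho_j\mathbf 1\{m=1\}\le\frac1{\Psi_j}\sum_{k\in\mathcal N_j}v_k,\qquad L_j\ge\frac{\rho_j}{1-\rho_j}.\tag{14}$$

*Proof:* *(1) One user.* On the support of $P$, define
$$d_n=1-\frac{P_0\bar P_n}{P_n},\qquad v=x+\mu\sum_nP_nd_n^2.$$
The ratio $\bar P_n/P_n=\sum_{i\ge0}\prod_{l=0}^{i-1}(\nu_{n+l}/\mu)$ is nonincreasing in $n$. Hence $d_0=0$ and $0\le d_n\le1$. It follows that $v\le x+\mu\bar P_1=\lambda$.

Multiplying by $P_n$ and using (11) together with $x=\lambda-\mu+\mu P_0$ verifies the identity
$$(\lambda-\nu_n)+\nu_nd_{n+1}-\mu d_n=x.\tag{15}$$

Now suppose that $g=\mu-\lambda>0$. Then
$$\mu P_n=g\bar P_n+\sum_{i\ge n}P_i(\lambda-\nu_i)\le g\bar P_n+x.$$
Since $\mu P_0\ge g$, we get $d_n\le x/(g\bar P_n+x)$. Therefore
$$\sum_nP_nd_n^2\le\int_0^1\frac{x^2\,ds}{(gs+x)^2}=\frac x{g+x},$$
which proves (13).

*(2) Drift.* Drop $j$. Let $q=(q_k)_{k\in\mathcal N}$ be the local queue lengths, and let $\ell$ be the number of edge jobs of these users. Under preemptive priority, $(q,\ell)$ is a Markov chain. The coordinate $\ell$ rises at rate $\xi(q)=\sum_k(\lambda_k-\nu_{k,q_k})$. It falls at rate $\mu_B-I(\ell)$, where $I(\ell)=\mu_B(1-\ell/m)^+$.

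Let $\Phi(q)=\sum_k\sum_{n\le q_k}d_{k,n}$, which is bounded and nondecreasing. By (15), $\ell+\Phi$ has drift $I(\ell)-\Psi$. This equals $-\Psi$ for $\ell\ge m$, and the jumps and rates are bounded. The chain is therefore positive recurrent, and $\ell$ has an exponential moment [18].

In steady state, $\mathbb EI=\Psi$. By (11), the mean rate of squared jumps of $\ell+\Phi$ is $2\sum_kv_k$. Setting the mean drifts of $(\ell+\Phi)^2$ and $\ell^2$ to zero gives
$$\Psi\,\mathbb E[\ell+\Phi]=\sum_kv_k+\mathbb E[(\ell+\Phi)I],\tag{16}$$
$$\Psi L=\mu_B\rho+\operatorname{Cov}(\ell,\xi)+\mathbb E[\ell I].\tag{17}$$

*(3) Correlation.* A law is *associated* if any two bounded nondecreasing functions have nonnegative covariance. Harris's theorem [15] states that a monotone continuous-time chain on a finite partially ordered set preserves association if every jump is between comparable states.

Our chain changes one coordinate at a time. It is also monotone. Indeed, in two ordered copies, equal coordinates $q_k$ can be moved together. When the coordinates $\ell$ are equal, their downward rates agree and their upward rates are ordered, because $\xi$ is nondecreasing.

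Apply the theorem from the empty state, with $\ell$ capped. Remove the cap and then let time tend to infinity. The stationary law is thus associated. Hence $\operatorname{Cov}(\Phi,I)\le0$ and, by truncation, $\operatorname{Cov}(\ell,\xi)\ge0$.

The lower bound in (14) now follows from (17). From (16),
$$\Psi L\le\sum_kv_k+\mathbb E[\ell I].$$
The last term is zero if $m=1$. In general, put $\zeta=\min\{\ell/m,1\}$, which has mean $\rho$. Jensen's inequality gives $\mathbb E[\ell I]=m\mu_B\mathbb E[\zeta(1-\zeta)]\le m\rho\Psi$. This proves (14). ∎

The third lemma identifies backlog that no controller can avoid.

**Lemma 4.** *Under a centralized policy of finite cost, let a job count $Z$, with average $\bar Z$, rise at the points of a Poisson process of rate $\Lambda'$. Suppose that it falls through service completions of intensity at most $M$, and through other removals of average rate $\varepsilon$. Then*
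$$\Lambda'-\varepsilon\le2\bar Z\,\big[(M-\Lambda')^++\varepsilon\big].$$
*If $\varepsilon=0$ and $M>\Lambda'$, then also $\bar Z\ge\Lambda'/(M-\Lambda')$.*

*Proof:* Let $p_i$ be the limiting fraction of time with $Z=i$, and let $\bar p_i=\sum_{n\ge i}p_n$. By tightness and Fatou's lemma, $p$ is a probability law with mean at most $\bar Z$. Balancing the upward and downward jumps of $(Z-i)^+$ gives
$$\Lambda'\bar p_i\le M\bar p_{i+1}+\varepsilon.$$
When $\varepsilon=0$, this yields $\bar p_i\ge(\Lambda'/M)^i$ and hence the second claim.

For the first claim, put $M'=\max\{M,\Lambda'\}$ and $f=M'-\Lambda'+\varepsilon$. The same inequality gives $M'p_i\le f$ for all $i$. Add an independent uniform variable on $[0,1]$ to a variable with law $p$. The sum is nonnegative and has density at most $f/M'$, so its mean is at least $M'/(2f)$. Thus $M'-f\le2f\bar Z$, as required. ∎

We now prove the theorem. In Steps 1–3, fix a level $j$ and drop its index.

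*Step 1: Comparing the offloading rates.* For $k\in\mathcal N$, put
$$\alpha_k=A_k^*/\pi_k,\qquad r_k=x_k^*+\alpha_k-x_k.$$
Also put $R=\sum_{\mathcal N}\alpha_k$ and $F=\frac72\Psi+5R$. By (7),
$$r_k\ge A_k/\pi_k\ge0,\qquad\sum_{\mathcal N}r_k=\Psi-\Psi^*+R.\tag{18}$$

Split $\mathcal N$ into three sets:

- $\mathcal C$ contains the users with costly devices, $a_k+c_k/\mu_k>\pi_k/5$.
- $\mathcal O$ contains the remaining users with $\lambda_k\ge\mu_k$.
- $\mathcal U$ contains the remaining users with $\lambda_k<\mu_k$.

For $k\in\mathcal O\cup\mathcal U$, Lemma 2 and (18) give
$$\bar e_k\triangleq x_k^*+\alpha_k-(\lambda_k-\mu_k)^+=e_k+r_k\le\tfrac72r_k.$$
Since $\Psi^*\ge0$, it follows that
$$\Psi^*+\sum_{\mathcal O\cup\mathcal U}\bar e_k\le\tfrac72(\Psi+R)\le F.\tag{19}$$
For $k\in\mathcal C$, (5) gives $A_k^*\ge(a_k+c_k/\mu_k)u_k^*$. Hence $u_k^*\le5\alpha_k$.

*Step 2: Charging the bursts to the centralized backlog.* Let $Z$ count all jobs of $\mathcal C\cup\mathcal O$ under the centralized policy, wherever they are. Apply Lemma 4 with
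$$\Lambda'=\sum_{\mathcal C\cup\mathcal O}\lambda_k,\qquad M=\mu_B+\sum_{\mathcal O}\mu_k,\qquad\varepsilon=\sum_{\mathcal C}u_k^*.$$
Here $\varepsilon\le5\sum_{\mathcal C}\alpha_k\le F$. Moreover, by (19),
$$M-\Lambda'+\varepsilon=\Psi^*+\sum_{\mathcal O\cup\mathcal U}\big[x_k^*-(\lambda_k-\mu_k)^+\big]\le F.$$
Thus $(M-\Lambda')^++\varepsilon\le F$, and (13) gives
$$\sum_{\mathcal C\cup\mathcal O}v_k\le\Lambda'\le5\sum_{\mathcal C}\alpha_k+2F\bar Z.\tag{20}$$

For $k\in\mathcal U$, apply Lemma 4 to the local queue. Treat an offloaded arrival as entering and leaving at once, so that $\varepsilon=x_k^*$. With $g_k=\mu_k-\lambda_k$, we obtain
$$\mu_k\le(g_k+x_k^*)(1+2Q_k^*).$$
Since $\bar e_k\ge\max\{x_k,x_k^*\}$, we have $x_k/(g_k+x_k)\le\bar e_k/(g_k+x_k^*)$. By (13) and (19),
$$v_k\le2\bar e_k+2\bar e_kQ_k^*\le2\alpha_k+2x_k^*+2FQ_k^*.\tag{21}$$

Let $X=\sum_{\mathcal U}x_k^*$. From $X\le\mu_B\rho^*$ we get $X(1-\rho^*)\le\rho^*\Psi^*$. Hence $X\le\rho^*(X+\Psi^*)\le\rho^*F$.

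Put $T^*=L^*+\sum_{\mathcal N}Q_k^*$ and $H=T^*+\rho^*$. Then $\bar Z+\sum_{\mathcal U}Q_k^*\le T^*$. Adding (20) and (21) gives
$$\sum_{\mathcal N}v_k\le5R+2FH=7\Psi H+(10H+5)R.\tag{22}$$

*Step 3: Using the price rule.* Let $V=W+\rho$. Rule (8) can be written as
$$\hat y=\frac{m-1}{\mu_B}+\frac{1+V}\Psi.$$
By (14), $V\le\sum_{\mathcal N}v_k/\Psi+(m-1)\rho$. By (18), $\rho\le\rho^*+R/\mu_B$. Together with (22), these give
$$V\le7H+(m-1)\rho^*+R\Big(\frac{10H+5}\Psi+\frac{m-1}{\mu_B}\Big).$$
If $V\ge2H$, the last bracket is at most $5\hat y$. Since $(m+6)\rho^*\le7L^*$ by (5), we obtain
$$V\le7T^*+7L^*+5\hat yR.\tag{23}$$
If $V<2H$, then (23) holds trivially.

*Step 4: Summing over the levels.* We have $\sum_j\delta_jT_j^*\le C^*$ and $\sum_j\delta_j\hat y_jR_j=\sum_k\hat\pi_kA_k^*/\pi_k$. Hence (23) and (3) give
$$\sum_j\delta_jV_j\le14\,C^*+5\sum_k(\hat\pi_k-\pi_k)\frac{A_k^*}{\pi_k}.\tag{24}$$

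Next, rewrite (7) as
$$A_k\le A_k^*+\hat\pi_k(x_k^*-x_k)+(\hat\pi_k-\pi_k)(x_k-x_k^*).$$
Since $\rho_j^*\le1$,
$$\sum_k\hat\pi_k(x_k^*-x_k)=\sum_j\delta_j\hat y_j\mu_B(\rho_j^*-\rho_j)\le\sum_j\delta_j\big[m(\rho_j^*-\rho_j)+W_j+2\rho_j\big].$$
Add $\sum_j\delta_jL_j=\sum_j\delta_j(m\rho_j+W_j)$ and use $m\rho_j^*\le L_j^*$. This yields
$$C\le C^*+2\sum_j\delta_jV_j+\sum_k(\hat\pi_k-\pi_k)(x_k-x_k^*).\tag{25}$$
Substituting (24) into (25) proves (9). ∎

## Appendix C: Proof of Theorem 2

*(1) High prices are stable.* Put $B_j=W_j+2\rho_j$. Lemma 3 and $\rho_j\Psi_j\le\Lambda$ give
$$B_j\Psi_j\le3\Lambda\quad\text{whenever }\Psi_j>0.\tag{26}$$

Consider the reference rule in which user $k$ keeps each job independently with probability $(1-\theta/2)\min\{1,\mu_k/\lambda_k\}$. Its averages, marked by a circle, satisfy
$$\Psi_j^\circ\ge\theta\Lambda/2,\qquad A_k^\circ\le2c_k/\theta+\lambda_k(a_k+\bar b_k).\tag{27}$$

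Let $\pi_k=\sum_{j:k\in\mathcal N_j}\delta_jy_j$ with $y\ge0$. For $y_j>0$, (7) gives
$$\Psi_j\ge\frac{\theta\Lambda}2-\frac{\sum_kA_k^\circ}{\delta_jy_j}.$$
Together with (26), this shows that there is $y_0$ such that, for every $j$,
$$y_j\ge y_0\quad\Longrightarrow\quad\Psi_j\ge\theta\Lambda/4\ \text{ and }\ \hat y_j<y_0.\tag{28}$$

*(2) A fixed point.* For $y\in[0,y_0]^K$, all best responses have $\nu_n=0$ for $n\ge\bar n$, with a common $\bar n$. Let $\mathcal V$ be the compact convex set of profiles of nonincreasing rates in $[0,\lambda_k]$ with this property.

The best responses to $y$ form a product of supergradient intervals inside $\mathcal V$. By Lemma 1, this correspondence has a closed graph.

For $\nu\in\mathcal V$, let $f_j(\nu)=\min\{y_0,\hat y_j\}$ if $\Psi_j>0$, and $f_j(\nu)=y_0$ otherwise. We check that $f_j$ is continuous. The rates $x_k$ are continuous by (11). Where $\Psi_j>0$, the drift bound in Lemma 3 gives locally uniform exponential moments. Limits of stationary laws are stationary, and the stationary law is unique because the empty state is always reachable. Hence $L_j$ is continuous there. Finally, $\hat y_j\ge2\rho_j/\Psi_j\to\infty$ as $\Psi_j\downarrow0$.

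Kakutani's theorem gives a pair $(y,\nu)$ such that $y=f(\nu)$ and $\nu$ is a best response to $y$. By (28), no $y_j$ equals $y_0$. Thus $\Psi_j>0$ and $y_j=\hat y_j$ for all $j$. ∎

## Appendix D: Proof of Theorem 3

*(a)* Apply (7) against the reference rule and sum over the users. In equilibrium this gives
$$\sum_j\delta_j\Big[m(\rho_j-\rho_j^\circ)+B_j\Big(\frac{\Psi_j^\circ}{\Psi_j}-1\Big)\Big]\le\sum_kA_k^\circ.$$
By (26) and (27), $\Psi_j^\circ/\Psi_j\ge\theta B_j/6$. Therefore
$$\sum_j\delta_j\Big(\frac{\theta B_j^2}6-B_j\Big)\le\sum_k\Big(A_k^\circ+\frac{c_km\lambda_k}{\mu_B}\Big)\le\frac{3\kappa N}\theta.$$
Let $B=\sum_j\delta_jB_j$. Since $\sum_j\delta_j\le\kappa$, the Cauchy–Schwarz inequality gives $\theta B^2/(6\kappa)-B\le3\kappa N/\theta$. Hence $B\le(6+\sqrt{18N})\kappa/\theta$. Now (25) and $V_j\le B_j$ give
$$C-C^*\le2B\le21\kappa\sqrt N/\theta.$$

*(b)* For the lower bound, apply the second part of Lemma 4 to all jobs of $\mathcal S$, with $M=\mu_B+\sum_{\mathcal S}\mu_k=\Lambda_{\mathcal S}+\sigma$.

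For the upper bound, write $e_k=x_k-(\lambda_k-\mu_k)^+\ge0$. Then $\Psi_K=\sigma-\sum_ke_k\le\sigma$. By (14), $W_K=\Omega(1/\sigma)$, so every $\pi_k$ is $\Omega(\sigma^{-2})$.

Consider the rule that keeps a job exactly when fewer than $n$ jobs are present. Its local cost is $O(n)$. Since $\lambda_k\ne\mu_k$, its value of $e_k$ decays geometrically in $n$. Taking $n$ to be a large enough multiple of $\log\pi_k$ in (7) gives
$$A_k+\pi_ke_k=O(\log\pi_k).$$
Thus $e_k=O(\sigma^2\log(1/\sigma))$, and $\Psi_j\ge\Psi_K\ge\sigma/2$ for small $\sigma$. By (26), $\pi_k=O(\sigma^{-2})$. Hence $A_k=O(\log(1/\sigma))$.

By (13), $v_k=O(e_k)$ for $k\notin\mathcal S$. If $\mathcal S\subseteq\mathcal N_j$, then (14) gives
$$L_j\le m+\frac{\Lambda_{\mathcal S}+O(\sum_ke_k)}{\sigma-\sum_ke_k}=\frac{\Lambda_{\mathcal S}}\sigma+O\Big(\log\frac1\sigma\Big).$$
The weights $\delta_j$ of these levels sum to $c_{\mathcal S}$. At every other level, $\Psi_j\ge\min_{\mathcal S}(\lambda_k-\mu_k)$, so $L_j=O(1)$. Substitution into (3) completes the proof. ∎

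## Appendix E: Proof of Theorem 4

With atomless costs, each best response has unique rates $\nu_n$, and they are continuous in the price. By (7), $J_k$ is concave with supergradient $x_k$. Thus $J_k$ is continuously differentiable, and $J_k'=x_k$ is nonincreasing.

*(1) The iteration stays stable.* Let $\bar y=\max\{2y_0,\max_jy_j^1\}$. Choose $\psi>0$, no larger than the initial $\Psi_K$, so that $0<\Psi_K\le\psi$ implies $\delta_K\hat y_K\ge c^{(1)}\bar y$. Define
$$\mathcal Y=\{y\in[m/\mu_B,\bar y]^K:\Psi_K\ge\psi/2\}.$$
By (26), $\hat y$ is bounded on $\mathcal Y$, so every step from $\mathcal Y$ has length $O(\epsilon_t)$. For small $\epsilon$, the set $\mathcal Y$ is invariant:

- The bound $y_j\ge m/\mu_B$ is preserved, because $\hat y_j\ge m/\mu_B$.
- If $y_j\ge y_0$, then $y_j$ decreases by (28). Otherwise it stays below $2y_0$.
- If $\Psi_K\le\psi$, then $\hat\pi_k\ge c^{(1)}\bar y\ge\pi_k$ for all $k$. No price falls, so $\Psi_K$ does not fall.
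- If $\Psi_K>\psi$, uniform continuity keeps $\Psi_K\ge\psi/2$ after the step.

*(2) The error telescopes.* Fix a centralized policy and define
$$\Theta(\pi)=\sum_k\big[J_k(\pi_k)-\pi_kx_k^*+10A_k^*\log\pi_k\big].$$
Theorem 1 reads
$$C^t\le29\,C^*+\langle\nabla\Theta(\pi^t),\hat\pi^t-\pi^t\rangle.$$
The prices stay in a compact box of positive vectors, on which $\Theta$ is bounded and $\nabla\Theta$ is uniformly continuous. Also $\pi^{t+1}-\pi^t=\epsilon_t(\hat\pi^t-\pi^t)$, with $\hat\pi^t-\pi^t$ bounded. Therefore
$$C^t\le29\,C^*+\frac{\Theta(\pi^{t+1})-\Theta(\pi^t)}{\epsilon_t}+o(1).$$
By summation by parts, the middle terms for $t\le T$ total at most $2\sup|\Theta|/\epsilon_T=O(\sqrt T)$. Dividing by $T$ proves the theorem. ∎

## Appendix F: Proof of Proposition 1

In all three parts, $m=\mu_B=1$, every $c_k=1$, and $b=0$.

*(a)* Take $a_k=0$, $\mu_k=1$ and $\lambda_k=(N+1-\sigma)/N$. A queue-blind policy creates $N+1$ M/M/1 queues whose spare capacities sum to $\sigma$. By convexity, its cost is at least $(N+1)^2/\sigma-(N+1)$. By Theorem 3(b), every equilibrium costs $(N+1)/\sigma+O(\log(1/\sigma))$. Let $\sigma\downarrow0$.

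*(b)* Take one user with $a=0$ and $\lambda=\mu=M$, a large even integer. The modified rule has an equilibrium by the argument of Appendix C. In any such equilibrium, $\pi=1/\Psi^2$ and $x=MP_0<1$.

A best response randomizes in at most one state. Hence, for some $n$,
$$P_0=\dots=P_n>P_{n+1},\qquad P_{n+2}=0.$$
It follows that $nP_0\ge1-2/M$. Since all atoms are below $1/M$, also $Q\ge(M-1)/2$.

The threshold $M/2-1$ has offloading rate 2 and mean queue length at most $M/4$. By (7), $Q\le M/4+2\pi$. Thus $\pi\ge(M-2)/8$ and $\Psi=O(M^{-1/2})$.

For $i\le n$ we have $d_i=iP_0$, so $v\ge M(nP_0)^3/3=\Omega(M)$. Since $\Phi(q)\le q$, (16) gives
$$C=L+Q\ge v/\Psi=\Omega(M^{3/2}).$$
On the other hand, the threshold $2M$ has $Q=M$ and $\Psi>1/2$, so $L\le2M$ by Lemma 3. Hence $\mathrm{OPT}\le3M$.

*(c)* Take one user with $\lambda=1$, $\mu=2$ and large $a$. A best response of finite cost has $u=\Psi>0$. By (14),
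$$C\ge a\Psi+\frac{1-\Psi}\Psi\ge2\sqrt a-1.$$
Let a controller offload exactly when the edge holds fewer than $n$ jobs. The edge queue is then uniform on $\{0,\dots,n\}$. The local queue is dominated by an M/M/1 queue of mean 1. The cost is therefore at most $n/2+a/(n+1)+1$, which is $\sqrt{2a}+O(1)$ for the best $n$. Let $a\to\infty$. ∎

## References

[1] L. Li, M. Siew, T. Q. S. Quek, and Z. Chen, "Optimal pricing for job offloading in the MEC system with two priority classes," arXiv:1905.07749, 2019.

[2] P. Naor, "The regulation of queue size by levying tolls," *Econometrica*, vol. 37, 1969.

[3] N. M. Edelson and D. K. Hildebrand, "Congestion tolls for Poisson queuing processes," *Econometrica*, vol. 43, 1975.

[4] H. Mendelson and S. Whang, "Optimal incentive-compatible priority pricing for the M/M/1 queue," *Oper. Res.*, vol. 38, 1990.

[5] I. C. Paschalidis and J. N. Tsitsiklis, "Congestion-dependent pricing of network services," *IEEE/ACM Trans. Netw.*, vol. 8, 2000.

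[6] J. Kim and R. S. Randhawa, "The value of dynamic pricing in large queueing systems," *Oper. Res.*, vol. 66, 2018.

[7] J. Bergquist and A. N. Elmachtoub, "Static pricing guarantees for queueing systems," arXiv:2305.09168, 2023.

[8] X. Qin, B. Li, and L. Ying, "Efficient distributed threshold-based offloading for large-scale mobile cloud computing," *IEEE/ACM Trans. Netw.*, vol. 31, 2023.

[9] X. Qin, Q. Xie, and B. Li, "Distributed threshold-based offloading for heterogeneous mobile edge computing," in *Proc. IEEE ICDCS*, 2023.

[10] S. L. Bell and R. J. Williams, "Dynamic scheduling of a system with two parallel servers in heavy traffic with resource pooling: Asymptotic optimality of a threshold policy," *Ann. Appl. Probab.*, vol. 11, 2001.

[11] J. N. Tsitsiklis and K. Xu, "On the power of (even a little) resource pooling," *Stoch. Syst.*, vol. 2, 2012.

[12] S. Stidham, "Optimal control of admission to a queueing system," *IEEE Trans. Autom. Control*, vol. 30, 1985.

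[13] P. Whittle, "Restless bandits: Activity allocation in a changing world," *J. Appl. Probab.*, vol. 25A, 1988.

[14] A. Eryilmaz and R. Srikant, "Asymptotically tight steady-state queue length bounds implied by drift conditions," *Queueing Syst.*, vol. 72, 2012.

[15] T. E. Harris, "A correlation inequality for Markov processes in partially ordered state spaces," *Ann. Probab.*, vol. 5, 1977.

[16] A. Gupta, D. O. Stahl, and A. B. Whinston, "A stochastic equilibrium model of Internet pricing," *J. Econ. Dyn. Control*, vol. 21, 1997.

[17] T. Roughgarden, "Intrinsic robustness of the price of anarchy," *J. ACM*, vol. 62, 2015.

[18] B. Hajek, "Hitting-time and occupation-time bounds implied by drift analysis with applications," *Adv. Appl. Probab.*, vol. 14, 1982.
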